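# How far a pilot study can predict the probability of correct classification: independent normal variables with weak effects

Claude

*Autonomous unpublished manuscript*

## Contents

1 Introduction
2 Bayes modeling
3 The prediction boundary
4 Estimating POCC: maximum likelihood
5 Beyond the boundary
6 Small samples: $M=N$
7 Summary
A Two approximation lemmas

## 1 Introduction

A microarray investigation often starts with a pilot study, which is used to decide whether a larger study is worth its cost. The quantity of interest is the probability of correct classification (POCC) that the larger study can reach. Jensen (2006) examined POCC for many independent normal variables, few of which differ between the two groups. He found that crossvalidation gives unreliable values in small samples. When he fitted a Bayes model instead, the data could hardly separate the number of effects from their size. This leaves open whether the difficulty lies in the methods or in the data.

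Mukherjee et al. (2003) plan a study by extrapolating a fitted learning curve, and Dobbin and Simon (2007) do so from an assumed effect size. Efron (2009), Greenshtein and Park (2009), and Dicker and Zhao (2016) build empirical Bayes classifiers. The regret bounds of Jiang and Zhang (2009) and Chen and Wu (2026) control such methods at the noise level of the data at hand, but not at the lower noise level of a larger study. For effects of one common size, the detection boundary is due to Ingster (1997), see also Donoho and Jin (2004). The classification boundary is due to Donoho and Jin (2009) and Ingster et al. (2009), with a multiclass version in Moryoussef and Kipnis (2026). Kong and Valiant (2018) estimate the accuracy attainable with unlimited data. For the different problem of counting unseen species, the range of extrapolation was found by Orlitsky et al. (2016).

We find that range for classification. There are $p$ independent normal variables with known variances, and their effects come from an unknown symmetric distribution. The pilot has size $N$ and the planned study has size $M=p^{\gamma+o(1)}$, with $0<\gamma<1$. Effects are weak, meaning at most $p^{o(1)}$ standard errors. No other form is assumed for their distribution. Theorem 4 gives a finite constant $t^*(\gamma)>1$, defined by an obstacle problem in the complex plane, with the following properties.

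- If $M/N$ stays below $t^*(\gamma)$ by a fixed margin, nonparametric maximum likelihood predicts the best POCC of the planned study consistently.
- If $M/N$ stays above $t^*(\gamma)$ by a fixed margin, no method can tell whether the planned study will classify perfectly or no better than a coin.

The range is short, since $t^*-1$ is of the order $\log M/\log(p/M)$. At the other end of the scale, Theorem 9 treats effects of at most $O(\sqrt{\log p})$ standard errors. It shows that a study can estimate its own best POCC exactly when $N/(\log p)^{5/4}\to\infty$.

The duality between estimators and indistinguishable pairs that we use goes back to Donoho and Liu (1991). Polyanskiy and Wu (2019) combine it with complex analysis for linear functionals.

Throughout, $L=\log p$, limits are for $p\to\infty$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. The letters $c$ and $C$ denote positive constants not depending on $p$.

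## 2 Bayes modeling

The variables are independent, and variable $j$ has the distribution

$$N(\mu_j,\sigma_j^2)\ \text{ in group 1},\qquad N(\mu_j+\delta_j\sigma_j,\sigma_j^2)\ \text{ in group 2}.$$

The $\sigma_j$ are known and the $\mu_j$ are unknown. The effects $\delta_j$ are independent draws from a symmetric distribution $G$, which may depend on $p$. All procedures must be unchanged when a constant is added to all values of a variable. They may be randomized.

A study with $n$ and $m$ observations in the two groups is said to have size $N=nm/(n+m)$. Its data reduce to

$$Z_j=\sqrt N(\bar y_j-\bar x_j)/\sigma_j\sim N(\sqrt N\delta_j,1).$$

For the pilot we write $f_G$ for the marginal density of $Z_j$, and we put $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

Let $\mathrm{POCC}_M(G)$ be the largest probability of correct classification for a classifier that knows $G$ and is trained on a study of size $M$. The probability is over the effects, the training data, and a new observation that is equally likely to come from either group. Let $\mathcal G(A)$ be the class of symmetric $G$ with $\sqrt M|\delta|\le A$, where $A\ge1$. We call $\mathrm{POCC}_M$ *estimable* over a class if some estimator $\hat P$ based on the pilot has $\sup_G E|\hat P-\mathrm{POCC}_M(G)|\to0$.

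For $X=\sqrt s\,\delta+N(0,1)$ define

$$g(x)=E(\delta\mid X=x),\qquad g_2(x)=E(\delta^2\mid X=x),\qquad Q_s(G)=p\,Eg(X)^2 .$$

**Lemma 1.** *Let $|\delta|\le\eta$. Then $g$ is odd, $g_2$ is even, both are nondecreasing for $x\ge0$, and $P(|X|\ge x)\ge2\Phi(-x)$ for $x\ge 0$. Furthermore,*

$$g_2(x)\le(\eta+s^{-1/2})g(x)\quad(x\ge1),\qquad p\,Eg_2(X)^2\le5(\eta+s^{-1/2})^2Q_s. \tag{1}$$

*Proof.* The distribution of $|X|$ has monotone likelihood ratio in $|\delta|$. Given $|\delta|$ and $X=x$, the mean of $\delta$ is $|\delta|\tanh(\sqrt s|\delta|x)$. These facts give the first claims. The first bound in (1) follows from $y\le(1+y)\tanh y$. For the second, use $g_2(x)\le g_2(1)$ when $|x|<1$, together with $2\Phi(-1)g(1)^2\le Eg(X)^2$. □

**Proposition 2.** *If $M\to\infty$ and $\eta\to0$ then, uniformly over symmetric $G$ on $[-\eta,\eta]$,*

$$\mathrm{POCC}_M(G)=\Phi\big(\tfrac12\sqrt{Q_M(G)}\big)+o(1).$$

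*Proof.* Let $X_j\sim N(\sqrt M\delta_j,1)$ be the training statistic. Let $T_j$ be the new observation minus the overall training average, scaled to unit variance. Given $\delta_j$, it is independent of $X_j$ and has distribution $N(\alpha_I\delta_j,1)$ in group $I$. Here $|\alpha_I|\le1$ and $\alpha_2-\alpha_1\to1$. The pairs $(X_j,T_j)$ are sufficient for invariant classifiers.

Put $Q=Q_M(G)$ and $\mathbf g=(g(X_j))_j$. Then $\|\mathbf g\|^2$ has mean $Q$ and variance at most $\eta^2Q$. By passing to subsequences we may assume that $Q$ is bounded or tends to infinity.

Suppose $Q$ is bounded. Given $X_j$, we have $T_j=\alpha_Ig(X_j)+Y+N(0,1)$, where $Y$ is centered and $|Y|\le2\eta$. With $Y'$ an independent copy of $Y$, the $\chi^2$ divergence of this distribution from $N(\alpha_Ig(X_j),1)$ is

$$Ee^{YY'}-1\le(EY^2)^2\le g_2(X_j)^2.$$

By (1), the Kullback–Leibler divergence summed over the variables tends to zero. We may therefore take $T\sim N(\alpha_I\mathbf g,I_p)$ given $X$. The best POCC is then $E\Phi((\alpha_2-\alpha_1)\|\mathbf g\|/2)$, which gives the result.

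Suppose $Q\to\infty$. Given $X$, the statistic $\langle\mathbf g,T-\frac12(\alpha_1+\alpha_2)\mathbf g\rangle$ has mean $\pm(\alpha_2-\alpha_1)\|\mathbf g\|^2/2$ and variance at most $(1+\eta^2)\|\mathbf g\|^2$. Its sign is correct with probability tending to one. □

## 3 The prediction boundary

For real $a$ define

$$U(a)=\max_y\{\min(y^2,1)-2(y-a)^2\}=\begin{cases}2a^2&|a|\le\frac12,\\ 1-2(1-|a|)^2&\frac12\le|a|\le1,\\ 1&|a|\ge1.\end{cases}$$

Lemma 6 will show that $U$ measures, on a logarithmic scale, how useful an effect of scaled size $a$ is to the planned study. For $\zeta=a+ib\in\mathbb C$ and $t\ge1$ put

$$K_t(\zeta)=U(a/\sqrt t)+2b^2/t .$$

This function governs the growth of those entire functions of the effect whose means can be estimated from a pilot that is $t$ times smaller. Define

$$\kappa(t)=\inf\{\kappa:\ \text{some subharmonic }V\text{ on }\mathbb C\text{ has }V=U\text{ on }\mathbb R\text{ and }V\le\kappa+K_t\}. \tag{2}$$

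**Lemma 3.** *The function $\kappa$ is continuous and strictly increasing, with $\kappa(1)=0$. With $c_0=2(\log2)^2/\pi^2$,*

$$\kappa(t)\ge\frac{t-1}{t+1},\qquad|\kappa(t)-c_0t|\le1,\qquad\kappa(t)\le2\Big(1-\frac1t\Big)\ \text{ for }t\le4 .$$

*Proof.* The first bound is the constraint in (2) at $\zeta=t/(t+1)$. Since $U''\ge-4$, the function $K_1$ is subharmonic, and so $\kappa(1)=0$.

Let $\tilde U$ be the bounded harmonic extension of $U$ to each half plane. Then $0\le\tilde U\le1$ and $|\partial_b^2\tilde U|=|\partial_a^2\tilde U|\le4$ off the real axis. Hence, uniformly in $a$,

$$\tilde U(\zeta)=U(a)-S(a)|b|+O(b^2),\qquad S(a)=\frac1\pi\int U''(y)\log|a-y|\,dy. \tag{3}$$

The function $S$ is even, bounded and continuous, and

$$S'(a)=\frac4\pi\log\left|\frac{1+3a-4a^3}{1-3a+4a^3}\right|.$$

Its maximum is therefore $s_0=S(\sqrt3/2)=(4\log2)/\pi$. The Laplacian of $\tilde U+s_0|b|$ is the nonnegative measure $2(s_0-S(a))\,da$ on the real axis. Using this function in (2) gives

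$$\kappa(t)\le1+\max_b(s_0b-2b^2/t)=1+c_0t.$$

Now let $V$ be subharmonic with $V\le U$ on $\mathbb R$ and $V\le\kappa+K_t$. The maximum principle in a strip gives, for each $B>0$,

$$V(\zeta)\le\tilde U(\zeta)+\frac{\kappa+1+2B^2/t}{B}\,|b|,\qquad|b|\le B. \tag{4}$$

The submean inequality on small circles around a real point $a_0$ gives the following implication for continuous $s$:

$$V(a_0)=U(a_0)\ \text{ and }\ V\le U(a)+s(a)|b|+O(b^2)\quad\Longrightarrow\quad s(a_0)\ge0. \tag{5}$$

If $V=U$ on $\mathbb R$, then (3), (4) and (5) at $a_0=\sqrt3/2$ yield $\kappa+1\ge s_0B-2B^2/t$. Maximizing over $B$ gives $\kappa(t)\ge c_0t-1$.

Since $U'(a)/a$ is nonincreasing for $a>0$, $K_t(\zeta)$ is a concave function of $1/t$. Taking convex combinations of functions $V$ then shows that $\kappa$ is convex in $1/t$. Also $\kappa$ vanishes at $t=1$ and is positive elsewhere. This gives continuity and strict monotonicity. The last bound follows from convexity and $\kappa(4)\le1+4c_0<3/2$. □

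For $0<\gamma<1$ put $\rho=\gamma/(1-\gamma)$, and let $t^*(\gamma)$ be the unique solution of

$$\kappa(t)=\rho .$$

**Theorem 4.** *Consider the model of Section 2 with $M=p^{\gamma+o(1)}$, $0<\gamma<1$, and $N\le M$.*

*(a) Suppose $\limsup M/N<t^*(\gamma)$ and $A=p^{o(1)}$. Then $\mathrm{POCC}_M$ is estimable over $\mathcal G(A)$. One may use*

$$\hat P=\Phi\Big(\tfrac12\sqrt{Q_M(\hat G)}\Big),$$

*where $\hat G$ is the symmetrized nonparametric maximum likelihood estimate of $G$ from the pilot.*

*(b) Suppose $\liminf M/N>t^*(\gamma)$. Then for some constant $C$ there are $G_0,G_1\in\mathcal G(C\sqrt L)$ such that the total variation distance between the two distributions of $(Z_1,\dots,Z_p)$ tends to zero, while*

$$\mathrm{POCC}_M(G_0)\to\tfrac12,\qquad\mathrm{POCC}_M(G_1)\to1 .$$

*Under both distributions the expected fraction of nonzero effects is at most $p^{-c}$.*

Part (a) is proved in Section 4 and part (b) in Section 5. Lemma 3 implies $(t-1)/21\le\kappa(t)\le2(t-1)$, so that

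$$\frac{\gamma}{2(1-\gamma)}\le t^*(\gamma)-1\le\frac{21\gamma}{1-\gamma},\qquad t^*(\gamma)\sim\frac{\pi^2}{2(\log2)^2(1-\gamma)}\quad\text{as }\gamma\to1 .$$

| $\gamma$ | 0.1 | 0.25 | 0.4 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| lower bound | 1.05 | 1.2 | 1.5 | 20 | 82 |
| upper bound | 1.25 | 2 | 5 | 42 | 103 |

Table 1: Bounds for $t^*(\gamma)$ from Lemma 3.

The first bound in Lemma 3 gives $t^*\le1/(1-2\gamma)$ for $\gamma<1/2$. This much can also be read off by comparing the detection and classification boundaries cited in the introduction. For $\gamma>1/2$ that comparison gives no restriction. A pilot with $N\gg\sqrt p$ even estimates $\sum_j\delta_j^2$, and thereby the POCC of an unlimited study, through $\sum_j(Z_j^2-1)/N$. Theorem 4 shows that such a pilot, with $N=p^{\gamma}$, still cannot predict the POCC of a study that is larger by a suitable constant factor.

Both halves of the proof use the largest solution of the obstacle problem. For $\kappa\ge0$ let $\mathcal V(t,\kappa)$ be the class of subharmonic $V$ with $V\le U$ on $\mathbb R$ and $V\le\kappa+K_t$. It contains the harmonic function $2(b^2-a^2)/t$.

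**Lemma 5.** *The class $\mathcal V(t,\kappa)$ has a largest member $V^*$. If $\kappa<\kappa(t)$, then $V^*(a_0)<U(a_0)$ for some real $a_0\ne0$. If $\kappa>\kappa(t)$, then for all $a$ and all $|b|\le c$,*

$$U(a)-Cb^2\le V^*(a+ib)\le U(a)+C|b|. \tag{6}$$

*Proof.* Let $V^*$ be the upper semicontinuous regularization of the supremum of the class. It is subharmonic (Ransford, 1995, Section 3.4). It inherits the continuous bounds $\kappa+K_t$ and (4), so it belongs to the class. By maximality it is even in $b$. The claim for $\kappa<\kappa(t)$ follows from (2) and $V^*(0)=0=U(0)$.

Let $\kappa>\kappa(t)$. Then $V^*=U$ on $\mathbb R$, and $\kappa+K_t(\zeta)\ge U(a)+c$ everywhere. By (3), $\tilde U-C|b|\le U(a)$ when $C$ is large. The function $\max(V^*,\tilde U-C|b|)$ is subharmonic off the real axis. It also satisfies the submean inequality on the axis, where it equals $V^*$. So it belongs to the class, and together with (4) this gives $|V^*-\tilde U|\le C|b|$ for $|b|\le1$.

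In a thin strip $0<b<b_0$, the harmonic bound (4) with $B=1$ lies below $\kappa+K_t$. The Poisson modification of $V^*$ in any disc in this strip therefore belongs to the class. By maximality $V^*$ is harmonic in the strip.

Extend $V^*-\tilde U$ from the strip by odd reflection. Interior derivative estimates and (3) give $V^*=U(a)+s(a)|b|+O(b^2)$ uniformly in $a$, with $s$ bounded and continuous. By (5), $s\ge0$, and (6) follows. □

## 4 Estimating POCC: maximum likelihood

In this section and the next, $x\preceq y$ means $x\le p^{o(1)}y$, uniformly in all arguments and in $G$. Put

$$\lambda=\tfrac12\log(p/M),\qquad\omega(x)=\min(e^{x^2/4},e^\lambda).$$

Then $\lambda$ is of order $L$, and $\sqrt M=e^{\lambda\rho}p^{o(1)}$. We measure an effect on three scales,

$$\theta=\sqrt N\delta,\qquad\vartheta=\sqrt M\delta,\qquad a=\vartheta/(2\sqrt\lambda),$$

and regard $G$ as a distribution for any of them.

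The function $\log\omega(x)-(x-\vartheta)^2/2$ has second derivative at most $-1/2$ in the sense of distributions. Its maximum is $\lambda U(a)$, attained at a point $x^*$ with $|x^*-\vartheta|\le\sqrt\lambda$. Thus

$$\omega(x)\varphi(x-\vartheta)\le e^{\lambda U(a)}e^{-(x-x^*)^2/4}. \tag{7}$$

### 4.1 Useful effects

**Lemma 6.** *Let $G\in\mathcal G(A)$ with $A=p^{o(1)}$. Put $Q=Q_M(G)$, $X=\vartheta+N(0,1)$, $w(x)=E(\vartheta\mid X=x)$, and*

$$J=e^\lambda\int\min(\vartheta^2,1)e^{\lambda U(a)}\,dG .$$

*Then*

*(i) $|w(x)|\preceq(1+\sqrt Q)e^{-\lambda}\omega(x)$;*

*(ii) $Q\preceq(1+\sqrt Q)\,e^\lambda\int_{a\ne0}e^{\lambda U(a)}dG$;*

*(iii) $E\omega(X)^2\preceq1+J$;*

*(iv) $J\preceq1+Q$.*

*Proof.* We have $Ew(X)^2=e^{-2\lambda}Q$. Lemma 1 gives $2\Phi(-|x|)w(x)^2\le e^{-2\lambda}Q$, which proves (i) for $|x|\le2\sqrt\lambda$. For larger $|x|$ use $|w|\le A$. Statement (ii) follows from $Q=e^{2\lambda}E[\vartheta w(X)]$, (i) and (7).

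For $|\vartheta|\le1$, direct integration gives $E(\omega(X)^2\mid\vartheta)\le C\sqrt\lambda e^{2\sqrt\lambda}\preceq1$. For $|\vartheta|>1$ use $\omega^2\le e^\lambda\omega$ and (7). This proves (iii).

Put $v(x)=\mathrm{sign}(x)\omega(x)$. For $\vartheta>0$,

$$E(\vartheta v(X)\mid\vartheta)=\vartheta\int_0^\infty\omega(x)\varphi(x-\vartheta)(1-e^{-2x\vartheta})\,dx\ge ce^{-2\sqrt\lambda}\min(\vartheta^2,1)e^{\lambda U(a)},$$

as is seen by integrating over $[x^*+1,x^*+2]$ only. Hence $e^{-\lambda}J\preceq E[w(X)v(X)]$. The Cauchy–Schwarz inequality and (iii) give $J^2\preceq Q(1+J)$, and (iv) follows. □

### 4.2 Approximately unbiased estimation

We use the following form of Theorem 4.4.2 in Hörmander (1990). If $\Xi$ is subharmonic on $\mathbb C$ and $\int|q|^2e^{-\Xi}<\infty$, then $\bar\partial u=q$ has a solution with

$$\int|u|^2e^{-\Xi}(1+|\zeta|^2)^{-2}\le\int|q|^2e^{-\Xi}. \tag{8}$$

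**Lemma 7.** *Let $1\le M/N\le t<t^*(\gamma)$. There is an $\epsilon>0$ with the following property. For every even entire function $k$ with*

$$|k(\zeta)|\preceq(1+|\zeta|)e^{\lambda(U(a)+2b^2)} \tag{9}$$

*there is a function $h$ such that*

$$|h(z)|\preceq(1+|z|)^5e^{\lambda(\rho-\epsilon)}\omega(z), \tag{10}$$

*and such that the bias $\Delta(a)=k(a)-\int h(z)\varphi(z-\theta)\,dz$ satisfies*

$$|\Delta(a)-\Delta(0)|\preceq\min(a^2,1)(1+|a|)^4e^{\lambda(U(a)-\epsilon)},\qquad a\in\mathbb R. \tag{11}$$

*Proof.* Choose $t<t'<t''<t^*(\gamma)$ and $\kappa$ with $\kappa(t'')<\kappa<\rho$. Let $V^*$ be the largest member of $\mathcal V(t'',\kappa)$, and put $W=V^*+\beta|b|$ for a small fixed $\beta>0$. This function is subharmonic. Since $\beta|b|\le2b^2(1/t'-1/t'')+C\beta^2$, we can choose $\beta$ and $\kappa'<\rho$ so that

$$W\le\kappa'+K_{t'}. \tag{12}$$

By (6) there is a fixed $r>0$ such that

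$$U(a)+2b^2+\beta|b|/2\le W\le U(a)+C|b|\qquad\text{for }|b|\le2r. \tag{13}$$

Put $\epsilon=\min(\beta r/2,\rho-\kappa')$.

Let $\chi(b)$ be smooth, equal to one for $|b|\le r$ and to zero for $|b|\ge2r$. Apply (8) with $q=k\,\bar\partial\chi$ and $\Xi=2\lambda W+2\log(1+|\zeta|^2)$. Since $q$ vanishes outside $r\le|b|\le2r$, (9) and (13) give

$$\int|u|^2e^{-2\lambda W}(1+|\zeta|^2)^{-4}\preceq e^{-2\epsilon\lambda}.$$

The function $\phi=\chi k-u$ is entire, and $u=k-\phi$ is holomorphic for $|b|<r$. The mean value inequality on discs of radius $1/\lambda$, with the upper bound in (13), yields

$$|k(\zeta)-\phi(\zeta)|\preceq(1+|\zeta|)^4e^{\lambda(U(a)-\epsilon)},\qquad|b|\le1/\lambda. \tag{14}$$

By (9) and (13) we also have $\int|\phi|^2e^{-2\lambda W}(1+|\zeta|^2)^{-4}\preceq1$. Now use (12) and discs of radius $1/(\lambda(1+|\zeta|))$, on which $\lambda K_{t'}$ varies by $O(1)$. This gives

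$$|\phi(\zeta)|\preceq(1+|\zeta|)^5e^{\lambda(\kappa'+K_{t'}(\zeta))}. \tag{15}$$

Replacing $\phi$ by its even part preserves (14) and (15).

Let $\phi_1(\theta)=\phi(\sqrt{M/N}\,\theta/(2\sqrt\lambda))$, which is $\phi$ on the scale of the pilot. By (15),

$$|\phi_1(x+iy)|\preceq(1+|x|+|y|)^5\exp\Big\{\lambda\kappa'+\lambda U\Big(\frac x{2\sqrt\lambda}\Big)+\frac{t}{2t'}y^2\Big\}.$$

Since $t<t'$, we may define the (possibly complex) function $h(z)=\int\phi_1(z+iy)\varphi(y)\,dy$. The mean value property gives $\int h(z)\varphi(z-\theta)\,dz=\phi_1(\theta)$. Shifting the contour, we get for every real $x$

$$h(z)=\frac1{\sqrt{2\pi}}\int\phi_1(x+iy)e^{(x+iy-z)^2/2}\,dy .$$

Taking $x=z/2$ when $|z|\le2\sqrt\lambda$, and $x=z$ otherwise, proves (10).

Finally, $\Delta=k-\phi$. For $|a|\ge1/\lambda$, (11) follows from (14), because $\lambda^2\preceq1$. For $|a|<1/\lambda$, apply the Schwarz lemma on the disc $|\zeta|\le1/\lambda$ to $\Delta-\Delta(0)$, which has a double zero at the origin. □

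### 4.3 Consistency

**Proposition 8.** *Let $1\le M/N\le t<t^*(\gamma)$ and $A=p^{o(1)}$. Suppose that $G,G'\in\mathcal G(A)$, that $Q_M(G)$ and $Q_M(G')$ are bounded, and that $d_H^2(f_G,f_{G'})\preceq1/p$. Then $Q_M(G)-Q_M(G')\to0$.*

*Proof.* Let $w$ be the posterior mean in Lemma 6 for $G$, and put

$$\psi(\vartheta)=\int\{2\vartheta w(x)-w(x)^2\}\varphi(x-\vartheta)\,dx,\qquad k(\zeta)=e^\lambda\psi(2\sqrt\lambda\,\zeta).$$

The posterior mean maximizes $E[2\vartheta w(X)-w(X)^2]$ among all functions $w$. Therefore

$$Q_M(G)-Q_M(G')\le e^\lambda\int k(a)\,d(G-G').$$

The function $k$ is even and entire. It satisfies (9) by Lemma 6(i) and (7). With $h$ and $\Delta$ from Lemma 7, the right hand side above equals

$$e^\lambda\int\{\Delta(a)-\Delta(0)\}\,d(G-G')+e^\lambda\int h\,(f_G-f_{G'}).$$

By (11) and Lemma 6(iv), the first term has absolute value $\preceq e^{-\epsilon\lambda}$.

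For the second term, note that $|\theta|\le|\vartheta|$ and that $\omega$ is nondecreasing in $|x|$. Lemma 6(iii) and (iv) thus give $\int\omega^2(f_G+f_{G'})\preceq1$. The same holds with an extra factor $(1+|z|)^{10}$, since the region $|z|>A+L$ contributes $o(1)$. By the Cauchy–Schwarz inequality and (10), the second term has absolute value at most

$$e^\lambda d_H(f_G,f_{G'})\Big(2\int|h|^2(f_G+f_{G'})\Big)^{1/2}\preceq M^{-1/2}e^{\lambda(\rho-\epsilon)}\preceq e^{-\epsilon\lambda}.$$

Interchanging $G$ and $G'$ completes the proof. □

*Proof of Theorem 4(a).* Consider $p$ observations from a normal location mixture whose mixing distribution lives on $[-A,A]$. Theorem 1 of Zhang (2009) shows that the nonparametric maximum likelihood estimate has squared Hellinger error at most $C(A+\sqrt L)L^{3/2}/p$, with probability tending to one uniformly in the mixing distribution. Symmetrizing does not increase this error, because $d_H^2$ is convex and $f_G$ is even. The estimate is supported within the range of the data. So with probability tending to one, $\hat G\in\mathcal G(A')$ for some $A'=p^{o(1)}$, and $d_H^2(f_G,f_{\hat G})\preceq1/p$.

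Write $P(G)=\Phi(\frac12\sqrt{Q_M(G)})$. Suppose that a sequence of such pairs has $|P(G)-P(\hat G)|\ge2\epsilon_1>0$. Start at the member with the smaller value of $P$, and move along the line segment towards the other. By continuity we reach a mixture at which $P$ has increased by exactly $\epsilon_1$. This mixture and the starting point both have $P\le1-\epsilon_1$, so their values of $Q_M$ are bounded. Their Hellinger distance is at most $d_H(f_G,f_{\hat G})$. This contradicts Proposition 8. Proposition 2 now gives the result. □

## 5 Beyond the boundary

We take a set of effects that is useful to the planned study, and imitate it in the pilot by effects that are useless.

*Proof of Theorem 4(b).* Fix $t$ with $t^*(\gamma)<t<\liminf M/N$. A smaller pilot can be simulated from a larger one by adding noise, so we may take $N=M/t$. Choose $\kappa$ with $\rho<\kappa<\kappa(t)$, and take $V^*$ and $a_0\neq0$ from Lemma 5. Fix $0<\epsilon<1/2$ and $R\ge|a_0|$ such that

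$$\epsilon(3+2a_0^2)<U(a_0)-V^*(a_0),\qquad2\epsilon R^2/t\ge\kappa+1. \tag{16}$$

For real $a$ let

$$\pi_a(z)=\tfrac12\{\varphi(z-\theta)+\varphi(z+\theta)\},\qquad\theta=2a\sqrt{\lambda/t},$$

and put $e_a=e^{-\lambda-\lambda U(a)}\pi_a$. We work in the Hilbert space with norm $\|D\|_\omega^2=\int D^2\omega^2$. Let $\mathcal C$ be the convex set of finite sums $\sum_ic_ie_{a_i}$ with $|a_i|\le R$ and $\sum_i|c_i|\le e^{-\epsilon\lambda}$.

We claim that for large $p$ the distance from $e^{\epsilon\lambda}e_{a_0}$ to $\mathcal C$ is less than $d=p^{-1/2}e^{-\epsilon\lambda}$. If not, separation gives an $h$ with $\int h^2\omega^{-2}=1$ such that $\phi(a)=\int h\pi_a$ and $m_0=\phi(a_0)e^{-\lambda U(a_0)}$ satisfy

$$e^{(\epsilon-1)\lambda}m_0\ge d+e^{-(\epsilon+1)\lambda}\sup_{|a|\le R}|\phi(a)|e^{-\lambda U(a)} .$$

In particular $m_0\ge e^{-2\epsilon\lambda}/\sqrt M$. The function $\phi$ is entire, and the Cauchy–Schwarz inequality and (7) give $|\phi|\le Ce^{\lambda K_t}$. Hence the subharmonic function

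$$V=\lambda^{-1}\log(|\phi|/m_0)-2\epsilon$$

has $V\le U$ on $[-R,R]$, $V(a_0)=U(a_0)-2\epsilon$, and $V\le\rho+o(1)+K_t\le\kappa+K_t$. By the second condition in (16), the function

$$(1-\epsilon)V+2\epsilon(b^2-a^2)/t$$

is at most $U$ on all of $\mathbb R$, and so it belongs to $\mathcal V(t,\kappa)$. By the first condition, its value at $a_0$ exceeds $V^*(a_0)$. This contradiction proves the claim.

Separating positive and negative coefficients, we obtain symmetric nonnegative measures $\nu_0$ and $\nu_1$ on $|a|\le R$ with three properties. First,

$$D=\int\pi_a\,d(\nu_1-\nu_0)\quad\text{has}\quad\|D\|_\omega<d.$$

Second, $e^\lambda\int e^{\lambda U}d\nu_0\le e^{-\epsilon\lambda}$. Third, $\nu_1$ has mass at least $e^{(\epsilon-1-U(a_0))\lambda}$ on $\{\pm a_0\}$. Both measures have total mass at most $2e^{(\epsilon-1)\lambda}$.

Put $B=2R\sqrt{\lambda/t}+2\sqrt L$. Let $\nu$ be uniform on $|\theta|\le B$, with total mass $e^{-(2+\epsilon)\lambda}$. Let $G_i$ be $\nu+\nu_i$, completed to a probability distribution by an atom at zero. Then $G_i\in\mathcal G(C\sqrt L)$ and $G_i(\delta\ne0)\le p^{-c}$.

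Lemma 6(ii) gives $Q_M(G_0)\preceq(1+\sqrt{Q_M(G_0)})e^{-\epsilon\lambda}$, so $Q_M(G_0)\to0$. For $G_1$ we have $J\ge e^{\epsilon\lambda}$, so $Q_M(G_1)\to\infty$ by Lemma 6(iv). Proposition 2 gives the two limits for POCC.

It remains to compare the pilots. We have $f_{G_1}-f_{G_0}=D-\varphi\int D$. Outside $[-B,B]$ both $|D|$ and $\varphi$ have integral $O(p^{-2})$. The Cauchy–Schwarz inequality on $[-B,B]$ then gives $|\int D|\le Cd$. Since $\|\varphi\|_\omega\le C$, it follows that $\|f_{G_1}-f_{G_0}\|_\omega\le Cd$. On $[-B,B]$, the atom at zero and the measure $\nu$ ensure that $1/f_{G_0}\preceq e^{\epsilon\lambda}\omega^2$. Therefore

$$d_H^2(f_{G_0},f_{G_1})\le\int_{-B}^B\frac{(f_{G_1}-f_{G_0})^2}{f_{G_0}}+O(p^{-2})\preceq e^{\epsilon\lambda}d^2=\frac{e^{-\epsilon\lambda}}p .$$

Thus $p\,d_H^2\to0$, and the total variation distance between the product distributions tends to zero. □

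## 6 Small samples: $M=N$

As $\gamma\to0$ the range of prediction shrinks to the study itself. Even that case needs a minimum sample size.

**Theorem 9.** *Consider the model of Section 2 with $M=N\to\infty$, and fix $R\ge1$. Then $\mathrm{POCC}_N$ is estimable over $\mathcal G(R\sqrt L)$ if and only if $N/L^{5/4}\to\infty$.*

*Proof of necessity.* Pass to a subsequence with $N\le CL^{5/4}$, and put $A^2=\min(L/10,N^{5/6})$. Then $A\to\infty$, $A/\sqrt N\to0$ and $A^{5/2}\ge cN$.

For each integer $i\in[A/2,A]$ let $\xi_i$ be an independent Bernoulli variable with mean $\alpha=A^{-1/2}$, and put $\epsilon_i=p^{-1/2}e^{-i^2/2}$. Let $G_\xi$ have mass $\xi_i\epsilon_i$ split equally between $\pm i/\sqrt N$, with the remaining mass at zero. The density of $Z_j$ is $F\varphi$, where

$$F(z)=1+\sum_i\xi_i\epsilon_i\{e^{-i^2/2}\cosh(iz)-1\}.$$

For $|z|\le3A$ we have $F\le1+Ap^{-1/2}e^{9A^2/4}\le2$. Keeping only the diagonal terms in the square that defines $Q_N$ gives

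$$Q_N(G_\xi)\ge\frac1{2N}\sum_i\xi_i\,i^2e^{-2i^2}\int_0^{3A}\sinh^2(iz)\varphi(z)\,dz\ge\frac{cA^2}N\sum_i\xi_i .$$

With probability tending to one, $\sum_i\xi_i\ge c\sqrt A$. By Proposition 2 we then have $\mathrm{POCC}_N(G_\xi)\ge\frac12+c$.

Let $\Gamma_{il}=e^{-(i-l)^2/2}$, and let $\xi'$ be an independent copy of $\xi$. Consider the likelihood ratio of the mixture over $\xi$ against the model with no effects. Its second moment is

$$E\Big(1+\sum_{i,l}\xi_i\xi_l'\epsilon_i\epsilon_l\{\cosh(il)-1\}\Big)^p\le E\exp\Big(\sum_{i,l}\xi_i\Gamma_{il}\xi_l'\Big).$$

The row sums of $\Gamma$ are at most 3. Averaging first over $\xi$ and then over $\xi'$ bounds the last expression by

$$E\exp\Big(C\alpha\sum_l\xi_l'\Big)\le\exp(C\alpha^2A)\le C .$$

The mixture is therefore contiguous to the model with no effects. An estimator that tends to $\frac12$ under that model also tends to $\frac12$ under the mixture, and so it is not uniformly consistent. □

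For sufficiency we project the effects on a space of dimension about $\sqrt L$ and estimate the squared length of the projection. As in Kong and Valiant (2018), a squared length needs far fewer observations than the vector itself.

*Proof of sufficiency.* Fix a small $h>0$. Constants $C$ do not depend on $h$. Put $\eta=R\sqrt{L/N}$ and $k=hN/L$. Rotating $Z_j$ together with a simulated standard normal variable gives, conditionally on $\delta_j$, independent variables

$$Y_j\sim N(\sqrt{N-k}\,\delta_j,1),\qquad d_j\sim N(\delta_j,1/k).$$

Let $g$ be the posterior mean of $\delta_j$ given $Y_j$, and put $\mathbf g=(g(Y_j))_j$ and $Q'=Q_{N-k}(G)$. Then $\|\mathbf g\|^2$ has mean $Q'$ and variance at most $\eta^2Q'$. The identity $dQ_s/ds=pE[\mathrm{Var}(\delta\mid X)^2]$ of Guo et al. (2011), together with (1), gives

$$Q'\le Q_N(G)\le e^{Ch}Q'. \tag{17}$$

If $p\le N^4$ put $y_0=0$. Otherwise define $y_0$ by $2\Phi(-y_0)=N^3/p$, so that $1\le y_0\le\sqrt{2L}$. Call variable $j$ *inner* if $|Y_j|\le y_0$, and *outer* otherwise. Rank the outer variables by decreasing $|Y_j|$, and divide them into the blocks of Lemma 10. Let $\Pi$ be the orthogonal projection on the span of the following vectors:

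- $\mathrm{sign}(Y_j)1(j\in\text{block})$, for each block that starts at a rank of at most $N^4$;
- $\mathrm{sign}(Y_j)|Y_j|^{(1+ih)^2}1(j\text{ inner})$, for each integer $i\ge0$ with $(1+ih)^2\le L/h$.

Let $\Pi_o$ be the projection on the first set of vectors. For fixed $h$, the ranks of $\Pi_o$ and $\Pi$ are $r_o=O(\log N)$ and $r=O(\sqrt L+\log N)$. Define

$$\hat Q=\|\Pi d\|^2-r/k .$$

Given $Y$ and $\delta$, this has mean $\|\Pi\delta\|^2$ and variance $4\|\Pi\delta\|^2/k+2r/k^2$. The assumption $N/L^{5/4}\to\infty$ gives $k\to\infty$ and $r/k^2\to0$. It also gives

$$E\big(\|\Pi_o(\delta-\mathbf g)\|^2\mid Y\big)\le r_o\eta^2\to0. \tag{18}$$

Let $q=p\,P(|g(Y_1)|>1/N,\ |Y_1|>y_0)$. We treat two cases.

*Case $q\ge N^3$.* Then $Q'\ge N$. With probability tending to one, at least $N^3/2$ outer variables have $|g(Y_j)|>1/N$. Lemma 10 gives $\|\Pi_o\mathbf g\|^2\ge(1-h)N/2$. By (18), both $\hat Q$ and $Q_N$ tend to infinity.

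*Case $q<N^3$.* Write the density of $Y_1$ as $F\varphi$. Then $F(0)\le1$ and $(\log F)'=\sqrt{N-k}\,g$. Since $g$ is monotone,

$$F(y)=(1+o(1))F(0)\quad\text{uniformly where }|g(y)|\le1/N\text{ and }|y|\le(R+2)\sqrt L. \tag{19}$$

Suppose $y_0>0$. Then $g(y_0)\le1/N$, since otherwise $q\ge2p\Phi(-y_0)=N^3$. By (19) and $P(|Y_1|>(R+2)\sqrt L)\le2p^{-2}$, the expected number of outer variables is at most $4N^3$. So with probability tending to one the blocks cover all outer variables. If $y_0=0$ this holds trivially.

On $[0,y_0]$ we have $g=H/F$, where

$$H(y)=\int\delta e^{-(N-k)\delta^2/2}\sinh(\sqrt{N-k}\,\delta y)\,dG .$$

This is a power series with nonnegative coefficients, and $yH'(y)\le(1+R\sqrt L\,y)H(y)\le CLH(y)$. The terms of degree above $L/h$ therefore make up at most a fraction $Ch$ of $H(y)$. Apply Lemma 11 to the remaining terms, use (19), and apply Lemma 10 to the outer variables. On the event that the blocks cover the outer variables, this gives

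$$E\|\mathbf g-\Pi\mathbf g\|^2\le ChQ'.$$

By Lemma 1, an inner variable has posterior variance at most $g_2(y_0)\le1/N$. Together with (18) and $r/N\to0$, this shows that $\|\Pi(\delta-\mathbf g)\|\to0$ in probability. Using (17), we conclude that

$$|\hat Q-Q_N|\le C\sqrt h\,(1+Q_N)$$

with probability at least $1-C\sqrt h-o(1)$, uniformly in $G$.

Now let $h\to0$ sufficiently slowly. In both cases $\Phi(\frac12\sqrt{\max(\hat Q,0)})$ is uniformly consistent, by Proposition 2. □

## 7 Summary

For independent normal variables with known variances and weak, symmetrically distributed effects, a pilot study predicts the best POCC of a study of size $M=p^\gamma$ up to the ratio $M/N=t^*(\gamma)$, and no further. Below this ratio it is enough to fit the distribution of the effects by nonparametric maximum likelihood. Above it, a useless study and a perfect study can have indistinguishable pilots, so any longer extrapolation must rest on further assumptions about the effects. For effects of at most $O(\sqrt{\log p})$ standard errors, a study needs a size of larger order than $(\log p)^{5/4}$ to estimate even its own best POCC.

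The results are asymptotic. We have no closed form for $\kappa(t)$, and the case $M/N\to t^*(\gamma)$ is not covered. Estimated variances and dependent variables are not treated.

## A Two approximation lemmas

The first lemma uses the geometric partition of Birgé (1987).

**Lemma 10.** *Divide the positive integers into blocks starting at $i_0=1$ and $i_{l+1}=i_l+\lceil hi_l\rceil$. Let $x_1\ge x_2\ge\dots\ge0$ be a finite sequence, and let $\tilde x_i$ be the last term of the sequence in the block of $i$. Then $\sum_i(x_i-\tilde x_i)^2\le h\sum_ix_i^2$.*

*Proof.* The left hand side is at most $\sum_i(x_i^2-\tilde x_i^2)$. The sequence $x_i^2$ is a nonnegative combination of sequences $1(i\le K)$. For such a sequence the last sum counts at most the indices $i\le K$ that share a block with $K+1$. There are at most $hK$ of these. □

**Lemma 11.** *Let $\|\cdot\|$ be the norm of $L^2((0,y_0),\varphi)$. Let $H=\sum_lc_ly^l$ be a finite sum with $c_l\ge0$ and $1\le l\le K$. Then some linear combination $\tilde H$ of the powers $y^{(1+ih)^2}$, with integers $i\ge0$ and $(1+ih)^2\le K$, satisfies $\|H-\tilde H\|\le(e^h-1)\|H\|$.*

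*Proof.* Put $\Lambda(x)=\log\int_0^{y_0}y^x\varphi(y)\,dy$. Then $\Lambda''(x)$ is the variance of $\log y$ under the density proportional to $y^x\varphi(y)$ on $(0,y_0)$. The variable $\log y$ has a log-concave density, and truncating a log-concave distribution to a half line does not increase its variance (Heckman and Honoré, 1990, Proposition 1). Without truncation $y^2/2$ has a gamma distribution. Hence

$$\Lambda''(x)\le\frac14\sum_{i\ge0}\Big(\frac{x+1}2+i\Big)^{-2}\le\frac1{2x}.$$

Let $v_l=y^l/\|y^l\|$, and let $\dot v_l$ be its derivative with respect to $l$. Then

$$\frac{\langle\dot v_l,\dot v_{l'}\rangle}{\langle v_l,v_{l'}\rangle}=\Lambda''(l+l')+\{\Lambda'(l+l')-\Lambda'(2l)\}\{\Lambda'(l+l')-\Lambda'(2l')\}\le\frac1{4\sqrt{ll'}},$$

because the product is nonpositive by convexity of $\Lambda$.

Write $H=\sum_l\tilde c_lv_l$ with $\tilde c_l\ge0$. As $\tau$ runs from 0 to 1, move each $\sqrt l$ down at constant speed to the nearest point $1+ih$ at or below it. Then $-2h\sqrt{l(\tau)}\le dl(\tau)/d\tau\le0$. For $H_\tau=\sum_l\tilde c_lv_{l(\tau)}$, the last display gives $\|dH_\tau/d\tau\|\le h\|H_\tau\|$. Grönwall's inequality proves the lemma with $\tilde H=H_1$. □

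## References

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist. 15*, 1013–1022.

Chen, J. and Y. Wu (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Dicker, L. and S. Zhao (2016). High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. *Biometrika 103*, 21–34.

Dobbin, K. and R. Simon (2007). Sample size planning for developing classifiers using high-dimensional DNA microarray data. *Biostatistics 8*, 101–117.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist. 32*, 962–994.

Donoho, D. and J. Jin (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Phil. Trans. R. Soc. A 367*, 4449–4470.

Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist. 19*, 633–667.

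Efron, B. (2009). Empirical Bayes estimates for large-scale prediction problems. *J. Amer. Statist. Assoc. 104*, 1015–1028.

Greenshtein, E. and J. Park (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res. 10*, 1687–1704.

Guo, D., Y. Wu, S. Shamai, and S. Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory 57*, 2371–2385.

Heckman, J. and B. Honoré (1990). The empirical content of the Roy model. *Econometrica 58*, 1121–1149.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables* (3rd ed.). North-Holland, Amsterdam.

Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist. 6*, 47–69.

Ingster, Y., C. Pouet, and A. Tsybakov (2009). Sparse classification boundaries. arXiv:0903.4807.

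Jensen, J. L. (2006). Maximum likelihood classifiers in microarray studies. Research Report 474, Department of Theoretical Statistics, University of Aarhus.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist. 37*, 1647–1684.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

Moryoussef, G. and A. Kipnis (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

Mukherjee, S., P. Tamayo, S. Rogers, R. Rifkin, A. Engle, C. Campbell, T. Golub, and J. Mesirov (2003). Estimating dataset size requirements for classifying DNA microarray data. *J. Comput. Biol. 10*, 119–142.

Orlitsky, A., A. Suresh, and Y. Wu (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA 113*, 13283–13288.

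Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica 19*, 1297–1318.
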